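# Optimal Approximation Exponents for Massively Parallel Single-Linkage Clustering Under the Connectivity Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well Single-Linkage Clustering of $n$ points of polynomially bounded spread can be approximated in $o(\log n)$ rounds of massively parallel computation (MPC) with local space $s=n^\alpha$. Assume that graph connectivity needs $\Omega(\log n)$ rounds on polynomially many machines. Then, up to a factor $n^\epsilon$, the best ratio is
$$\max\{1,\ n/s^{d/(d-1)}\}$$
in $\ell_p^d$, for every fixed $d\ge3$ and every $p\in[1,\infty]$. It is $n/s$ when the dimension is unbounded but subpolynomial, and also in general metrics whose points take $n^{o(1)}$ words. The matching algorithms are unconditional and take $O(1)$ rounds. For vectors they use near-linear total space. The assumption is equivalent to this family of lower bounds.

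If connectivity is only assumed hard in near-linear total space, we still obtain polynomial inapproximability in some constant dimension. The proof shows that *finding* the two cycles in the "one cycle vs. two cycles" problem is as hard as labeling the components of any sparse graph, with the same exponents of local and total space.

## 1 Introduction

### 1.1 Single-linkage clustering

Let $X$ be a set of $n$ distinct points in a metric space. The *value* of a partition of $X$ is the least distance between points in different clusters. The $k$-Single-Linkage Clustering problem ($k$-SLC) asks for a partition into $k$ nonempty clusters of maximum value $\mathrm{OPT}_k$. A *$c$-approximation* has value at least $\mathrm{OPT}_k/c$.

Let $G_r$ be the graph that joins points at distance at most $r$. If $G_r$ has fewer than $k$ components, every partition into $k$ clusters cuts one of its edges, so $\mathrm{OPT}_k\le r$.

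Throughout, vectors have integer coordinates between $0$ and $n^{O(1)}$. In a general metric, each point is described by $d$ words, distances can be computed from the descriptions, and nonzero distances lie in $[1,n^{O(1)}]$.

### 1.2 Massively parallel computation

An MPC algorithm runs on machines with $O(s)$ words of *local space* each, where $s=n^\alpha$ for a constant $\alpha\in(0,1)$. In a round, every machine computes on its own data and then exchanges $O(s)$ words with the others. The *total space* is the combined memory of all machines. Sorting, prefix sums and batched table lookups take $O(1)$ rounds and linear total space [GSZ11].

Our algorithms succeed with high probability. Our lower bounds apply to algorithms that succeed with probability $2/3$.

Graph connectivity is conjectured to need $\Omega(\log n)$ rounds. Yaroslavtsev and Vadapalli [YV18] state this for total space $\tilde O(n)$. Later work often assumes it for any polynomial total space [GKU19, NS22]. We call these versions Conjecture L and Conjecture P, and state them formally in Section 3.

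### 1.3 Our results and previous work

The total weight of a minimum spanning tree is easy to approximate in MPC. A constant number of rounds gives a factor $1+\epsilon$ in fixed dimension [ANOY14]; see [OS26] for constant factors in more general spaces. Single linkage depends on individual edges of the tree, so these results do not apply to it.

For $k$-SLC, [YV18] give a $(1+\epsilon)$-approximation in $O(\log n)$ rounds in fixed dimension. They also give conditional lower bounds for $o(\log n)$ rounds. The factors are $1.84-\epsilon$ for $\ell_2$ in logarithmic dimension and $3$ for $\ell_1$ in linear dimension. For $\ell_\infty$, a factor $2$ in logarithmic dimension comes from [ANOY14].

Two cases have since been solved in $O(1)$ rounds. Chang and Zheng [CZ24], following Holm and Tětek [HT23], compute the exact tree in the Euclidean plane for every $\alpha$. Gan, Wirth and Zhang [GWZ25] approximate it edge by edge within $1+\epsilon$ in $\ell_2^d$ when $\alpha>\max\{\frac{d+1}{d+2},\frac45\}$.

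We ask for the best ratio available in $o(\log n)$ rounds. In general it is polynomial in $n$, and Table 1 gives its exponent. For example, let $s=\sqrt n$. The plane is solved exactly, while the ratio is about $n^{1/4}$ in three dimensions and approaches $n^{1/2}$ as the dimension grows. In high dimension the ratio is essentially the number of machines needed to store the input.

**Table 1.** Approximability of $k$-SLC. Here $\epsilon>0$ is any constant, and all lower bounds hold for $k=2$.

| Space | Ratio in $O(1)$ rounds (Thm. 2.1) | Ratio that needs $\Omega(\log n)$ rounds (Thms. 3.1, 3.7) |
|---|---|---|
| General metrics, $d=n^{o(1)}$ | $n^{1-\alpha+o(1)}$, in total space $n^{2+o(1)}$ | $n^{1-\alpha-\epsilon}$, under Conj. P |
| $\ell_p^d$, $\omega(1)\le d\le n^{o(1)}$ | $n^{1-\alpha+o(1)}$ | $n^{1-\alpha-\epsilon}$, under Conj. P |
| $\ell_p^d$, fixed $d\ge3$, $\alpha<1-1/d$ | $n^{1-\alpha d/(d-1)+\epsilon}$ | $n^{1-\alpha d/(d-1)-\epsilon}$, under Conj. P |
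| $\ell_p^d$, fixed $d\ge3$, $\alpha>1-1/d$ | $O(1)$ | none claimed |
| Hamming, fixed $d\ge2$ | $d$ (trivial) | any constant below $d$, under Conj. L |

Conjecture P is necessary as well as sufficient for the $\ell_p$ lower bounds. The weaker Conjecture L holds if and only if, for every $\alpha$, some polynomial ratio needs $\Omega(\log n)$ rounds in some fixed dimension. Under the weaker of the two conjectures in [YV18], their round bound is therefore optimal in all sufficiently large fixed dimensions.

The other conjecture in [YV18] says that one cycle is hard to distinguish from two cycles of half the length. Nanongkai and Scquizzato [NS22] prove the two equivalent when polynomially many machines are allowed. We prove an equivalence that also holds in near-linear total space, for the *search* form of the cycle problem (Theorem 3.2). We do not prove it for the decision form.

### 1.4 Our techniques

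A ratio $c$ allows us to contract the cells of a random partition whose diameter is $c$ times the current scale. Only about $n/c$ points lie near cell boundaries, and one machine can process them when $c\approx n/s$.

In fixed dimension we use nested random grids, as in [ANOY14]. The work inside a cell that is $t$ contracted cells wide is about $t^{d-1}$ at most, by surface area. It is also about $n/(ct)$ at most, by the random shift. The smaller of the two never exceeds $(n/c)^{1-1/d}$. The surface bound plays the role that separators play in [GWZ25].

For hardness we draw two cycles with $N$ vertices in total as lattice curves at distance $c$ from each other. This takes about $cN^{d/(d-1)}$ points, which matches the algorithm. The random layout goes back to Kolmogorov and Barzdin [KB67]; see also [GG12]. We give a form of it that can be built in $O(1)$ rounds.

It remains to reduce connectivity to such an instance without polynomial overhead. Covers of a linked list turn the separation of two equal cycles into list ranking. Euler tours [TV85] then let us follow many random walks at once. Contracting a graph along short random walks is due to Karger, Nisan and Parnas [KNP99], and leader sampling is standard in MPC [ASSWZ18].

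## 2 Algorithms

A *$c$-approximate hierarchy* is an ordering of $X$ with a weight on each gap between consecutive points. For every $2\le k\le n$, cutting the $k-1$ heaviest gaps must give a $c$-approximation to $k$-SLC.

**Theorem 2.1.** *Fix $\alpha\in(0,1)$ and $p\in[1,\infty]$. In each case below, a $c$-approximate hierarchy can be computed with high probability in $O(1)$ rounds and local space $O(s)$.*

1. *In any metric with $d\le\sqrt s$: $c=O(d(n/s)\log n)$, with total space $\tilde O(n^2d)$.*
2. *In $\ell_p^d$ with $d\le\sqrt s$: $c=O(d^3n/s)$, with total space $\tilde O(nd)$.*
3. *In $\ell_p^d$ with fixed $d\ge2$: $c=O(n^\gamma)$, with total space $\tilde O(n)$, for every constant $\gamma\in[0,1)$ with $\gamma>1-\alpha d/(d-1)$.*

Routine MPC details for this section and the next are collected in Section 4.

### 2.1 From one scale to all values of $k$

**Definition.** A partition of $X$ is an *$(r,c)$-partition* if points at distance at most $r$ always share a part, and every part lies inside one component of $G_{cr}$.

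**Lemma 2.2.** *Let $R=n^{O(1)}$ be a power of two that bounds the diameter of $X$. From $(r,c)$-partitions for $r=1,2,4,\dots,R$, a $2c$-approximate hierarchy can be computed in $O(1)$ rounds.*

*Proof.* Add the partition into singletons at scale $r=1/2$. Let $\Pi_r$ be the common refinement of the partitions at all scales $r'\ge r$. Then $\Pi_r$ is still an $(r,c)$-partition, the $\Pi_r$ are nested, and $\Pi_R$ has one part.

Sort the points lexicographically by their labels, from the coarsest scale to the finest. Every part of every $\Pi_r$ becomes an interval. Give each gap the largest weight $r$ for which $\Pi_r$ separates its two points.

Suppose the lightest of the $k-1$ cut gaps has weight $r$. The clusters are unions of parts of $\Pi_r$, so the value exceeds $r$. At most $k-2$ gaps have weight at least $2r$, so $\Pi_{2r}$ has fewer than $k$ parts. Hence $G_{2cr}$ has fewer than $k$ components, and $\mathrm{OPT}_k\le2cr$. ∎

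There are $O(\log n)$ scales and we treat them in parallel. From now on $r$ is fixed.

### 2.2 Partition-based algorithm

*Proof of Theorem 2.1, Parts 1 and 2.* In each case we sample a partition of $X$ into cells of diameter at most some $\Delta\ge r$, and we mark some points. The marking has two properties:

- If two points at distance at most $r$ lie in different cells, both are marked.
- Each point is marked with probability at most $s/(2dn)$.

With probability at least $1/2$, at most $s/d$ points are marked. We draw $O(\log n)$ samples and keep one with this property. Its marked points fit on one machine. That machine merges two cells whenever they contain marked points at distance at most $r$. The merged cells form an $(r,\Delta/r)$-partition.

**Part 1.** We use the partition of Calinescu, Karloff and Rabani [CKR05]. Let $T=\lceil4(1+\ln n)dn/s\rceil$. Choose $\rho$ uniformly from $\{r,2r,\dots,Tr\}$ and order $X$ at random. Assign each point to the first point within distance $\rho$ of it. The cells have diameter at most $\Delta=2Tr$. Mark $x$ if some point within distance $r$ of $x$ lies in another cell.

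Let $z$ be the first point within distance $\rho+r$ of $x$. If $\mathrm{dist}(x,z)\le\rho-r$, every point within distance $r$ of $x$ is assigned to $z$. So $x$ is marked only if
$$\rho-r<\mathrm{dist}(x,z)\le\rho+r.$$
For the $j$-th closest point to $x$, at most two values of $\rho$ satisfy this inequality. Given such a value, that point equals $z$ with probability at most $1/j$. Summing over $j$ bounds the marking probability by $2(1+\ln n)/T\le s/(2dn)$.

**Part 2.** Use a grid of side $\lambda=4d^2r\lceil n/s\rceil$, shifted by a uniform vector in $\{0,\dots,\lambda-1\}^d$. Its cells have diameter at most $\Delta=d\lambda$. Mark $x$ if some integer vector within $\ell_\infty$-distance $r$ of $x$ lies in another cell. This has probability at most $2dr/\lambda\le s/(2dn)$.

Lemma 2.2 completes both parts. ∎

### 2.3 Fixed dimension

Fix an integer $g\ge1$ and a shift $\sigma\in\mathbb Z^d$. The *site* of a point $x$ is $\lfloor x/r\rfloor+\sigma$, with floors taken coordinatewise. A *link* is a pair of occupied sites at $\ell_\infty$-distance $1$. There are at most $3^dn$ links.

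The *cell* of a site $z$ is $\lfloor z/g\rfloor$. Let $H$ be the simple graph on the occupied cells in which two cells are adjacent if a link joins them. Its degrees are less than $3^d$.

**Lemma 2.3.** *The components of $H$ give an $(r,2dg)$-partition of $X$. If $\sigma$ is uniform modulo $g$, the expected number of edges of $H$ is at most $d3^dn/g$.*

*Proof.* Points at distance at most $r$ have equal or linked sites, so their cells lie in one component. Points in equal or adjacent cells differ by less than $2gr$ in every coordinate, so they are adjacent in $G_{2dgr}$. Finally, each coordinate separates the ends of a given link with probability at most $1/g$. ∎

*Proof of Theorem 2.1, Part 3.* The condition on $\gamma$ says that
$$\epsilon:=\alpha-(1-\gamma)(1-1/d)>0.$$
Put $g=\lceil n^\gamma\rceil$, $K=\lceil n^\epsilon\rceil$ and $h=\lceil2/\epsilon\rceil$. Choose $\sigma$ uniformly from $\{0,\dots,gK^h-1\}^d$. For $0\le j\le h$, the *level-$j$ cell* of a site $z$ is $\lfloor z/(gK^j)\rfloor$. These partitions are nested, and the occupied level-$0$ cells are the vertices of $H$.

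A link is cut at level $j$ with probability at most $d/(gK^j)$. Let $A=2(h+1)d3^d$. By Markov's inequality, the following holds with probability at least $1/2$:
$$\text{for every } j\le h, \text{ at most } An/(gK^j) \text{ links are cut at level } j. \tag{1}$$
We try $O(\log n)$ shifts and keep one that satisfies (1). Since $K^h\ge n^2$, no link is cut at level $h$ when $n$ is large.

Say that an edge of $H$ has *level $j$* if $j$ is the first level at which its ends share a cell. Every edge has a level between $1$ and $h$.

> **Algorithm 1: components of $H$.** Give each vertex its own label. For $j=1,\dots,h$:
> 1. For each level-$j$ cell, send its level-$j$ edges to one machine, with the current labels of their ends.
> 2. On that machine, merge the labels connected by these edges.
> 3. Replace the label of every vertex by its merged label.

Before iteration $j$, the labels identify the components formed by edges of lower level. Each such component lies in one level-$(j-1)$ cell. Different level-$j$ cells therefore work on disjoint sets of labels, and the invariant is preserved.

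It remains to show that each job fits on a machine. Put $t=K^j$. A level-$j$ cell is a cube with $t$ level-$0$ cells along each side. Fewer than $dK$ walls divide it into level-$(j-1)$ cells, and each side of a wall touches $t^{d-1}$ level-$0$ cells. So the job has $O(Kt^{d-1})$ edges. By (1) at level $j-1$, it also has $O(Kn/(gt))$ edges. Now
$$\min\Big\{t^{d-1},\frac n{gt}\Big\}\le\big(t^{d-1}\big)^{1/d}\Big(\frac n{gt}\Big)^{1-1/d}=\Big(\frac ng\Big)^{1-1/d}.$$
The job therefore has size $O(K(n/g)^{1-1/d})=O(s)$. Lemmas 2.3 and 2.2 finish the proof. ∎

## 3 Hardness of $k$-SLC

### 3.1 Hardness under $\ell_p$

Let $0<\alpha<1\le\beta$. A problem is *$(\alpha,\beta)$-easy* if, for every $\kappa>0$, some algorithm with local space $O(n^\alpha)$ and total space $\tilde O(n^\beta)$ solves it in at most $\kappa\log n$ rounds for all large $n$. Otherwise it is *$(\alpha,\beta)$-hard*. This is what we mean by needing $\Omega(\log n)$ rounds. In particular, it excludes $o(\log n)$ rounds.

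Let CONN be the problem of labeling the components of a graph with at most $n$ vertices and at most $n$ edges. Hardness of deciding connectivity implies hardness of CONN.

**Conjecture L.** CONN is $(\alpha,1)$-hard for every $\alpha<1$.

**Conjecture P.** CONN is $(\alpha,\beta)$-hard for every $\alpha<1$ and every $\beta\ge1$.

**Theorem 3.1.** *Fix $p\in[1,\infty]$.*

1. *Conjecture P holds if and only if $n^\gamma$-approximate $2$-SLC in $\ell_p^d$ is $(\alpha,1)$-hard whenever $d\ge3$ and $0<\gamma<1-\alpha d/(d-1)$. In that case it is also $(\alpha,\beta)$-hard for every $\beta$.*
2. *Conjecture L holds if and only if for every $\alpha<1$ there are constants $d$ and $\gamma>0$ such that $n^\gamma$-approximate $2$-SLC in $\ell_p^d$ is $(\alpha,1)$-hard.*

These bounds apply even to algorithms that output the two clusters without their distance. The next two subsections prepare the proof.

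### 3.2 Separating two cycles

An instance of SPLIT consists of two disjoint oriented cycles with $n/2$ vertices each, given by successor pointers. The task is to output the two vertex sets.

**Theorem 3.2.** *For all $0<\alpha<1\le\beta$, SPLIT is $(\alpha,\beta)$-hard if and only if CONN is. Moreover, if they are $(\alpha,1)$-hard, then they are $(\alpha,\beta)$-hard for some $\beta>1$.*

A *batch* is a set of calls that can run in parallel.

**Lemma 3.3.** *In a rooted forest with $M$ nodes, given by parent pointers, every node can find its root using $O(1)$ rounds and one batch of $O(\log M)$ calls to SPLIT. Each call has size $\tilde O(M)$.*

*Proof.* We first show how to compute the ranks $0,\dots,L-1$ in a linked list with node set $V$. For a prime $q$, take the vertex set $V\times\mathbb Z_{2q}$. Unless $v$ is the last node, let the successor of $(v,a)$ be $(\mathrm{next}(v),a+1)$. This gives $2q$ paths
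$$P_b=\{(v,\,b+\mathrm{rank}(v)):v\in V\},\qquad b\in\mathbb Z_{2q}.$$
The ends of $P_b$ are $(\mathrm{first},b)$ and $(\mathrm{last},b+L-1)$, and both are known without ranking the list. Join $P_0,\dots,P_{q-1}$ into one oriented cycle and the other paths into a second. Each cycle has $qL$ vertices, so this is an instance of SPLIT.

The vertex $(v,a)$ shares a cycle with $(\mathrm{first},0)$ exactly when $a\in\mathrm{rank}(v)+\{0,\dots,q-1\}$. The start of this cyclic interval is $\mathrm{rank}(v)$ modulo $2q$. We do this for the first $\lceil\log_2L\rceil$ primes. Each is $O(\log^2L)$ and their product is at least $L$, so the Chinese remainder theorem gives all ranks.

Now attach all roots of the forest to a new node $o$, and replace every edge by two opposite arcs. Order the neighbors of each node cyclically. Let the successor of the arc $(u,v)$ be $(v,w)$, where $w$ follows $u$ among the neighbors of $v$. These pointers form the Euler tour of the tree [TV85].

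Cut the tour just before an arc leaving $o$, rank it, and sort the arcs by rank. The root of a node $v$ is the head of the last arc out of $o$ that occurs no later than the first arc into $v$. ∎

We use the following theorem of Barnes and Feige [BF96]. *In a connected simple graph with at least $K$ vertices, a simple random walk from any vertex visits $K$ distinct vertices within $O(K^3)$ expected steps.*

**Lemma 3.4.** *For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that the following holds for each constant $\eta\in(0,1/2)$. CONN can be solved with probability $0.9-o(1)$, in local space $O(n^\alpha)$ and total space $\tilde O(n)$, using*

- *$C_\alpha\eta\log n+O(1)$ ordinary rounds, and*
- *$O(1)$ batches of $O(\log n)$ calls to SPLIT, each of size at most $n^{1-\eta}$.*

*Here the $O(1)$ terms may depend on $\alpha$ and $\eta$.*

*Proof.* We repeatedly identify vertices that lie in one component. After each step we delete loops and repeated edges, and we set isolated vertices aside as finished. Every original vertex keeps track of its current representative.

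**Initial contraction.** Each vertex flips a fair coin. A vertex with tails merges into its smallest neighbor if that neighbor has heads. Each vertex is merged away with probability $1/4$.

Repeat this $\lceil\log_{4/3}(10n^{2\eta})\rceil$ times. By Markov's inequality, at most $n^{1-2\eta}$ vertices remain with probability at least $0.9$. The number of rounds per repetition depends only on $\alpha$, which gives the constant $C_\alpha$. The number of edges may still be linear in $n$, but we never pass the edge list to SPLIT.

**One phase.** Suppose that $N\le n^{1-2\eta}$ vertices remain. Put $K=\lceil n^{\eta/7}\rceil$ and $t=\Theta(K^3\log n)$. For every vertex $v$ and every $0\le i<t$, independently choose a uniform neighbor $f_i(v)$.

Build a forest on the triples $(v,i,j)$ with $0\le i\le j\le t$. For $i<j$, the parent of $(v,i,j)$ is $(f_i(v),i+1,j)$. The root of $(v,0,j)$ names the $j$-th vertex of a simple random walk from $v$.

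Lemma 3.3 thus gives every $v$ the set $S_v$ of vertices on its walk. The calls to SPLIT have size
$$\tilde O(Nt^2)=\tilde O(n^{1-8\eta/7})\le n^{1-\eta}.$$

Divide each walk into $\Theta(\log n)$ stretches of $\Theta(K^3)$ steps. Let $n_v$ be the size of the component of $v$. By the Barnes–Feige theorem and Markov's inequality, each stretch visits $\min\{K,n_v\}$ distinct vertices with probability at least $1/2$, whatever happened before it. So with high probability $|S_v|\ge\min\{K,n_v\}$ for all $v$.

If $|S_v|<K$, then $S_v$ is the whole component of $v$. We label that component by its smallest vertex and remove it.

Each remaining vertex becomes a leader with probability $3(\ln n)/K$. With high probability every remaining $S_v$ contains a leader, and there are $O((1+N/K)\log n)$ leaders. Identify each nonleader $v$ with a leader in $S_v$.

When $N\ge K$ and $n$ is large, a phase leaves at most $N/\sqrt K$ vertices. When $N<K$, it finishes every component. So $O(1/\eta)$ phases suffice. ∎

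*Proof of Theorem 3.2.* SPLIT is a special case of CONN. Conversely, suppose that SPLIT is $(\alpha,\beta)$-easy, and fix $\eta$. Lemma 3.4 makes a constant number of batches. We can therefore choose an algorithm for SPLIT so fast that CONN takes at most $2C_\alpha\eta\log n$ rounds for large $n$. The local space is $O(n^\alpha)$ and the total space is
$$\tilde O\big(n+n^{\beta(1-\eta)}\big). \tag{2}$$
Since $\eta$ is arbitrary, CONN is $(\alpha,\beta)$-easy.

For the last claim, let $\kappa>0$ witness that CONN is $(\alpha,1)$-hard. Choose $\eta\in(0,1/2)$ with $2C_\alpha\eta<\kappa$, and put $\beta=1/(1-\eta)$. If SPLIT were $(\alpha,\beta)$-easy, (2) would be $\tilde O(n)$, contradicting the choice of $\kappa$. ∎

**Remark.** It matters that SPLIT is a search problem. Oriented cycles on $\{1,\dots,n\}$ form a permutation, and its sign determines the parity of the number of cycles. The sign can be computed in $O(1)$ rounds by counting inversions (Section 4). So for oriented inputs, telling one cycle from two is easy, although finding the two cycles is as hard as CONN. This observation about signs is elementary and may be folklore.

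### 3.3 Drawing cycles in $\mathbb Z^d$

**Lemma 3.5.** *Fix $d\ge3$. Given an instance of SPLIT with $N$ vertices and a positive integer $g=N^{O(1)}$, one can construct in $O(1)$ rounds, with probability $1-o(1)$, a set $Y\subset\mathbb Z^d$ with*
$$N\le|Y|=O\big(gN^{d/(d-1)}\log N\big).$$
*It is the union of two sets, one for each cycle, with the following properties.*

1. *Each set is connected by axis-parallel steps of length $1$.*
2. *The two sets are at $\ell_\infty$-distance at least $g$.*
3. *Every input vertex has a known representative in the set of its cycle.*

*Proof.* **Routes.** Let $w=\lceil N^{1/(d-1)}\rceil$. Place the vertices independently and uniformly at sites of $\{0,\dots,w-1\}^d$. Route each edge by correcting the coordinates one at a time, in order.

Each edge yields $d$ *segments*. The $i$-th is assigned to the line in direction $i$ that contains it. We keep segments of length zero. Along a cycle, consecutive segments meet at a site.

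The line of the $i$-th segment of an edge is uniform among $w^{d-1}\ge N$ lines. For the analysis, divide the edges into three matchings. Within a matching, the lines of different edges are independent.

Let $\ell=\lceil\log_2N\rceil$. A given line receives at least $\ell$ segments from a given matching with probability at most $\binom N\ell N^{-\ell}\le1/\ell!$. There are $O(N)$ lines. So with probability $1-o(1)$, every line carries at most $B=3\ell$ segments.

**Tracks and connectors.** Number the segments on each line starting from $0$. A segment in direction $i$ with number $\tau$ receives the *offset* $(i-1)B+\tau$. Offsets lie in $\{0,\dots,D-1\}$, where $D=dB$.

If a segment with offset $o$ has an end at site $z$, its *anchor* there is $Dz+(o,\dots,o)$. Its *track* is the straight lattice path between its two anchors. Where two consecutive segments meet, join their anchors by a lattice path that corrects one coordinate at a time. We call this path a *connector*.

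The tracks and connectors of a cycle form a connected lattice curve. The two curves have total length $O(NwD)$.

**Disjointness.** An offset determines a direction and a number. Hence, among the segments assigned to the $d$ lines through a site $z$, at most one has a given offset. We say that the cycle of this segment *owns* the offset at $z$.

Write a lattice point as $y=Dz+\rho$ with $\rho\in\{0,\dots,D-1\}^d$. If $y$ lies on the curve of a cycle, then at least $d-1$ entries of $\rho$ are offsets which that cycle owns at $z$:

- On a track, the $d-1$ fixed entries equal the offset of its segment, and $z$ lies on the segment's line.
- On a connector, $z$ is the meeting site, and every entry except the one being corrected equals one of the two offsets.

Suppose that $y$ lies on both curves. Since $2(d-1)>d$, some entry of $\rho$ is then owned at $z$ by both cycles, which is impossible.

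So the curves share no lattice point. Two unit lattice edges with no common endpoint are at $\ell_\infty$-distance at least $1$. Scale the curves by $g$ and let $Y$ consist of all lattice points on them.

Represent a vertex by the scaled first anchor of the first segment of its outgoing edge. Different segments have different anchors, so $|Y|\ge N$. ∎

**Proposition 3.6.** *Let $d\ge3$ and $0<\gamma<1$, and suppose that $n^\gamma$-approximate $2$-SLC in $\ell_p^d$ is $(\alpha,\beta)$-easy. Then SPLIT is $(\alpha b,\beta b)$-easy for every $b$ with*
$$\frac d{(d-1)(1-\gamma)}<b<\frac1\alpha. \tag{3}$$

*Proof.* Apply Lemma 3.5 with $g=\lfloor N^{b\gamma}\rfloor+1$. By (3) we have $b\gamma+d/(d-1)<b$, so $|Y|\le N^b$ for large $N$.

The partition into the two curves has value at least $g$ in every $\ell_p$. Any other partition into two clusters separates two points at distance $1$. Since $g/|Y|^\gamma>1$, a $|Y|^\gamma$-approximation must return the two curves. The representatives then solve SPLIT.

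The clustering algorithm uses local space $O(N^{\alpha b})$ and total space $\tilde O(N^{\beta b})$. It takes at most $\kappa b\log N$ rounds, where $\kappa>0$ is arbitrary. ∎

### 3.4 Proof of Theorem 3.1

**Part 1, hardness.** If $\gamma<1-\alpha d/(d-1)$, the interval in (3) is nonempty. Suppose that the clustering problem is $(\alpha,\beta)$-easy for some $\beta$. By Proposition 3.6 and Theorem 3.2, CONN is $(\alpha b,\beta b)$-easy with $\alpha b<1$. This contradicts Conjecture P.

**Part 2, hardness.** Given $\alpha$, choose $\alpha'\in(\alpha,1)$. By Conjecture L and Theorem 3.2, SPLIT is $(\alpha',\beta)$-hard for some $\beta>1$. Put $b=\min\{\beta,\alpha'/\alpha\}$, so that $1<b<1/\alpha$.

Choose $d$ large and $\gamma>0$ small enough that (3) holds. If the clustering problem were $(\alpha,1)$-easy, SPLIT would be $(\alpha b,b)$-easy and hence $(\alpha',\beta)$-easy. This is a contradiction.

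**The converses.** Suppose that CONN is $(\alpha_0,\beta)$-easy, and put $\alpha=\alpha_0/\beta$. Fix any $d$ and apply Lemma 2.3 with $g=\lceil n^{1-1/\beta}\rceil$. At each scale, with high probability one of $O(\log n)$ shifts gives a graph $H$ with $O(n^{1/\beta})$ edges.

Remove its isolated vertices and run the algorithm for CONN. This needs local space $O(n^\alpha)$ and total space $\tilde O(n)$. By Lemma 2.2, $n^\gamma$-approximate clustering is $(\alpha,1)$-easy for every fixed $d$ and every $\gamma>1-1/\beta$.

If Conjecture L fails, we can take $\beta=1$, and the hardness statement in Part 2 fails. If Conjecture P fails, choose $\gamma$ strictly between $1-1/\beta$ and $1-\alpha$. Then $\gamma<1-\alpha d/(d-1)$ for large $d$, and the hardness statement in Part 1 fails. ∎

The lower bounds in the first two rows of Table 1 follow from Part 1. Choose a large constant dimension and pad with zero coordinates.

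### 3.5 Hardness of Hamming $k$-SLC

Distinct vectors in dimension $d$ have Hamming distance between $1$ and $d$, so every partition is a $d$-approximation. The following extends the two-dimensional construction of [YV18].

**Theorem 3.7.** *Under Conjecture L, for every fixed $d\ge2$, every $1\le c<d$ and every $\alpha<1$, $c$-approximate Hamming $2$-SLC is $(\alpha,1)$-hard.*

*Proof.* For each edge $(u,v)$ of an instance of SPLIT, take the $d+1$ vectors $(u,\dots,u,v,\dots,v)$. Remove duplicates. The resulting set has linear size.

The vectors of one cycle are connected by steps of Hamming length $1$. Vectors from different cycles differ in all $d$ coordinates. A $c$-approximation therefore returns the two cycles, and Theorem 3.2 applies. ∎

## 4 Implementation details and performance analysis

**Jobs and calls.** Independent jobs of size $O(s)$ are placed on machines by sorting their records by job and taking prefix sums of the job sizes. The total space is linear in the combined size. An algorithm designed for smaller machines is simulated by placing several of its machines on one of ours.

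**Success probability.** Name each part in the output of CONN or SPLIT by its smallest vertex. The correct output is then unique. A vertexwise majority over $O(\log n)$ parallel runs raises any constant success probability above $1/2$ to high probability. We apply this to every call and to the output of each reduction.

**The algorithms.** In Part 1 of Theorem 2.1 we generate all pairs of points. Assignments and marks are then aggregates over these pairs. In Part 2 each point computes its own cell and mark. The bound $d\le\sqrt s$ allows records of $d$ words to be sorted in $O(1)$ rounds. In both parts, merging cells takes $O(s^2)$ distance evaluations on one machine.

In Part 3 each occupied site looks up its $3^d-1$ neighbors. Checking (1) takes a constant number of sums. Each iteration of Algorithm 1 is one batch of jobs followed by one lookup. In all three parts, the scales and repetitions add a polylogarithmic factor to the total space.

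**The reductions.** Sorted adjacency lists provide smallest neighbors, random neighbors and the successor pointers of an Euler tour. Contraction is a lookup followed by sorting.

In Lemma 3.5, sorting the segments by line provides their offsets. Every track and connector consists of at most $d$ straight pieces with known ends. Prefix sums of their lengths assign each output point to a machine, which computes its coordinates. A last sort removes duplicates. No step needs to know which cycle a vertex belongs to.

**The sign of a permutation.** Write the values $\pi(i)$ in base $b=\lceil\sqrt s\rceil$, using $O(1)$ digits. Classify each inversion by the first digit at which its two values differ. For a fixed digit position, group the indices by the preceding digits and sort each group by $i$. We must count, for each item, the earlier items in its group with a larger digit.

A machine can do this once it has the digit histogram of the part of its first group stored on earlier machines. These histograms come from $b$ segmented prefix sums over $O(n/s)$ machines. The computation takes $O(1)$ rounds and $O(n)$ total space.

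## 5 Conclusions

Under Conjecture P, we have determined the approximation exponent of single linkage in sublogarithmic rounds, for every fixed dimension $d\ge3$ and for general metrics. There is no intermediate regime: a larger exponent is achievable in constant rounds, and a smaller positive one needs $\Omega(\log n)$.

Two questions remain open. The first is whether Conjecture L implies hardness of *deciding* between one and two unoriented cycles in near-linear total space. Our reduction uses the full output of SPLIT, and a single output bit would not support it. The second is how many rounds are needed for ratios within a subpolynomial factor below the threshold, where the conjectures used here give no lower bound.
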